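# FINITE HORIZON CONTROL OF LAZY MARKOV CHAINS: SPEED, LENGTH AND TIME SCALES OF THE OPTIMAL COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a controlled Markov chain with $n$ states, we consider the finite horizon dynamic programming equation
$$w_{t+1}=\inf_u\,[m^u w_t+c^u].$$
The chain is assumed lazy: $m^u_{xx}\ge\alpha>0$. If $R$ is the sup norm diameter of the sequence $(w_t)$, we prove
$$\|w_{t+1}-w_t\|\le \frac{2n}{\alpha t}\,R,\qquad \sum_t\|w_{t+1}-w_t\|\le O(n^4/\alpha)\,R,$$
however small the other transition probabilities are. The order $n/t$ is optimal for $t\ge n^2$.

The first bound also holds for lazy zero-sum games, and for the constant step Krasnoselskii–Mann iteration of any sup norm nonexpansive map. So does the second, with a constant that depends only on $n$ and $\alpha$ but must grow at least exponentially in $n$.

For a lazy chain or game with finitely many controls, a terminal cost, and transitions analytic in a parameter $\varepsilon$, we deduce an approximation of the optimal cost that is uniform in the horizon. It is given by a finite hierarchy of limit problems on the time scales $1/\varepsilon^k$.

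## PLAN

1) Introduction
2) Notations and statement of the problem
3) Review of known estimates
4) Speed of the optimal cost
5) Length of the optimal cost: one controller
6) Length of the optimal cost: two controllers
7) Control of perturbed Markov chains

## 1. - INTRODUCTION

A Markov chain with rare transitions evolves on several time scales, each described by an aggregated chain. In a discounted control problem some stationary policy is optimal, so the linear theory can be applied one policy at a time. This is no longer true when there is a deadline. The optimal control then depends on the remaining time, and the cost is governed by a product of different matrices. One may fear that switching between them sustains oscillations, or creates time scales that no stationary policy has. For lazy chains we bound the oscillations in terms of the number of states and the laziness, and we show that no new scale appears.

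The uncontrolled hierarchy is due to Delebecque [10] and Coderch-Willsky-Sastry-Castanon [6], [7]; the latter approximate the transition semigroup uniformly in time. Control with two time scales is treated in Delebecque-Quadrat [11], Phillips-Kokotovic [16] and Yin-Zhang [21]. Quadrat [17] expands the optimal discounted cost on an arbitrary scale $1/\varepsilon^\ell$.

For a fixed finite model, value iteration converges geometrically when it converges, at a rate that depends on the data (Schweitzer-Federgruen [18]). Estimates independent of the data come from the theory of Krasnoselskii–Mann iterations. Their bounded orbits converge in finite dimension (Ishikawa [13]). Their increments are $O(1/\sqrt t)$ (Baillon-Bruck [1], Cominetti-Soto-Vaisman [8]), which is optimal for the sup norm in infinite dimension (Bravo-Cominetti [4]). Lee-Ryu [14] obtain this rate for lazy value iteration, and reach $1/t$ with a different, anchored, iteration. None of these rates is summable.

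We prove three results for lazy models.

- The increments are $O(n/t)$ times the diameter of the orbit (Theorem 1).
- Their sum is at most a constant times this diameter. For fixed $\alpha$, the constant is polynomial in $n$ with one controller (Theorem 2). With two controllers it is finite, but at least exponential (Theorem 3 and the example after it).
- The uniform approximation of [6], [7] extends to control problems and games with finitely many controls and a terminal cost (Theorem 4). The resolvent of each limit problem is, for one controller, the leading term of the expansion in [17].

For games, the second result separates a fixed horizon from a geometric one: with four states and compact control sets, the discounted value can oscillate forever (Vigeral [20]).

Besides the estimates recalled in part 3, we borrow the following ideas:

- measuring the largest future increment after subtracting a linear drift, as Barles-Souganidis [2] do for Hamilton-Jacobi equations; our new step is to integrate over the drift;
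- averaging a time dependent policy into a stationary one (see Derman [12]);
- the finite length of self-contracted curves (Stepanov-Teplitskaya [19]); we give a short proof of the case we need;
- passing from the convergence of resolvents to that of nonlinear semigroups (Brezis-Pazy [5]).

## 2. - NOTATIONS AND STATEMENT OF THE PROBLEM

The state space $\mathcal X$ has $n$ elements. We write $\|\cdot\|$ for the sup norm on $\mathbb R^{\mathcal X}$ and for the associated matrix norm, and $I$ for the identity. Measures are row vectors. A *signed coordinate* is one of the $2n$ linear forms $w\mapsto\pm w(x)$.

**2.1.** - The problem with *one controller* is the tuple $(\mathcal X,\mathcal U,m^u,c^u,f)$:

- $\mathcal U$ is an arbitrary nonempty set of controls;
- $m^u$ is a stochastic matrix with $m^u_{xx}\ge\alpha$ for all $x$, where $0<\alpha<1$ is fixed;
- $c^u$ is a running cost of any sign, bounded in $u$;
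- $f$ is the terminal cost.

The optimal cost for the horizon $t$ is $w_t=B^tf$, where
$$(Bw)(x)=\inf_u\,[m^uw+c^u](x).\tag{2.1}$$

**2.2.** - With *two controllers* the data depend on a pair $(u,v)\in\mathcal U\times\mathcal V$, under the same assumptions, and
$$(Bw)(x)=\inf_u\sup_v\,[m^{uv}w+c^{uv}](x).\tag{2.2}$$
In both cases
$$B=\alpha I+(1-\alpha)A,\qquad \|Aw-Aw'\|\le\|w-w'\|\quad\forall w,w'.\tag{2.3}$$
The iteration of a map of the form (2.3) is the Krasnoselskii–Mann iteration. The Hamiltonian is $h=B-I$.

**2.3.** - We define the *speed*, the *length* and the *diameter* by
$$V_t=\|w_{t+1}-w_t\|,\qquad L_T=\sum_{t<T}V_t,\qquad R_T=\max_{s,t\le T}\|w_t-w_s\|.$$
The speed is nonincreasing, because $B$ is nonexpansive. Our problem is to bound the speed and the length by the diameter.

Without running cost, $R_T\le\operatorname{osc}f:=\max f-\min f$. More generally, suppose that (2.1) or (2.2) satisfies $B\bar w=\bar w+g$ for some vector $\bar w$ and scalar $g$. After subtracting $g$ from the costs, we have $R_T\le\operatorname{osc}(f-\bar w)$ for all $T$.

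Since $L_1=R_1$, we assume $T\ge2$ when estimating the length. Let $\kappa$ be the largest integer with $2^\kappa<T$, and put
$$b_k=2^kV_{2^k},\qquad S=\sum_{k=0}^{\kappa}b_k.$$
Then
$$b_0\le R_T,\qquad L_T\le R_T+S.\tag{2.4}$$

**2.4.** - In the *perturbed problem* the control sets are finite and $c=0$. The matrices $m^{uv}(\varepsilon)$ are analytic at $0$, stochastic for small $\varepsilon\ge0$, and have a positive diagonal at $\varepsilon=0$. Thus (2.3) holds with a fixed $\alpha$ for small $\varepsilon$. We write $B_\varepsilon$, $h^\varepsilon$ and $w^\varepsilon_t=B_\varepsilon^tf$, and seek an approximation of $w^\varepsilon_t$ valid for all $t$.

This setting contains the discounted recursion
$$(1+\lambda(\varepsilon))\,w_{t+1}=\min_u\,[m^u(\varepsilon)w_t+c^u(\varepsilon)],\qquad 0\le c^u\le\lambda,\tag{2.5}$$
with lazy analytic data. It suffices to add two absorbing states, of terminal costs $1$ and $0$, entered with probabilities $c^u/(1+\lambda)$ and $(\lambda-c^u)/(1+\lambda)$.

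## 3. - REVIEW OF KNOWN ESTIMATES

**Peak gain** (Boyd-Doyle [3]). Let $G(\zeta)=\sum_{j\ge0}g_j\zeta^j$ be a quotient of real polynomials of degree at most $n$, bounded in the unit disc. Then
$$\sum_j|g_j|\le(2n+1)\sup_{|\zeta|<1}|G(\zeta)|.\tag{3.1}$$

**Explicit and implicit schemes.** Let $B$ be nonexpansive and $h=B-I$. The resolvent $(I-\theta h)^{-1}$ is defined everywhere and nonexpansive for $\theta>0$. For integers $t,N\ge1$,
$$\big\|B^tw-(I-\tfrac tNh)^{-N}w\big\|\le\Big(\sqrt t+\frac{2t}{\sqrt N}\Big)\|h(w)\|.\tag{3.2}$$
The two terms bound the distances of the two schemes from the solution of $\dot w=h(w)$. They come from Miyadera-Oharu [15] and Crandall-Liggett [9] respectively.

**Uncontrolled hierarchy** ([6], [7]). Let $a(\varepsilon)$ be analytic at $0$, and the generator of a finite Markov chain for small $\varepsilon\ge0$. There are matrices $a_0,\dots,a_K$ such that each $e^{\tau a_k}$ converges as $\tau\to\infty$, and
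$$\lim_{\varepsilon\downarrow0}\ \sup_{t\ge0}\Big\|e^{ta(\varepsilon)}-I-\sum_{k=0}^K\big(e^{\varepsilon^kta_k}-I\big)\Big\|=0.\tag{3.3}$$
The matrix $a_k$ describes the aggregated chain on the scale $1/\varepsilon^k$.

## 4. - SPEED OF THE OPTIMAL COST

We assume only (2.3). Fix $T\ge1$, and suppose that $V:=V_T>0$. For a drift $0<\gamma<V$ and for $0\le s\le T$, define
$$M_s(\gamma)=\max_{s\le t\le T+1}\big[\|w_t-w_s\|-\gamma(t-s)\big].$$
Then $0\le M_s\le R_{T+1}$. We shall see that $M_s$ decreases with $s$, and that it can decrease slowly only when $\gamma$ is close to the current velocity of a coordinate.

Let $s<T$. Since $M_{s+1}\ge V_{s+1}-\gamma>0$, there are $t\ge s+2$ and a signed coordinate $\ell$ such that
$$M_{s+1}=\ell(w_t-w_{s+1})-\gamma(t-s-1).$$
Put $z=\ell(w_{s+1}-w_s)$ and $z'=\ell(w_t-w_{t-1})$. Replacing $t$ by $t-1$ cannot increase the last expression, so $z'\ge\gamma$.

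Using the same $t$ in the definition of $M_s$ gives
$$M_s-M_{s+1}\ge z-\gamma.\tag{4.1}$$
On the other hand, (2.3) implies
$$\ell(w_t-w_{s+1})\le\alpha\,\ell(w_{t-1}-w_s)+(1-\alpha)\|w_{t-1}-w_s\|.$$
Subtracting $\gamma(t-s-1)$, we get
$$M_{s+1}\le\alpha(M_{s+1}+z-z')+(1-\alpha)M_s.$$
Since $z'\ge\gamma$, this yields
$$M_s-M_{s+1}\ge\frac{\alpha}{1-\alpha}(\gamma-z).\tag{4.2}$$

By (4.1) and (4.2), $M_s-M_{s+1}\ge0$. Moreover $M_s(\gamma)-M_{s+1}(\gamma)\le\delta$ forces
$$\gamma\in\Big[z-\delta,\ z+\frac{1-\alpha}{\alpha}\delta\Big]$$
for one of the $2n$ numbers $z=\pm|w_{s+1}(x)-w_s(x)|$. These numbers do not depend on $\gamma$. We measure the part of $(0,V)$ that their intervals cover.

- The $n$ numbers with a minus sign together cover at most $(1-\alpha)\delta/\alpha$.
- The largest number is $V_s\ge V$, so it covers at most $\delta$.
- Each of the other $n-1$ covers at most $\delta/\alpha$.

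The total is at most $n\delta/\alpha$. Therefore
$$\int_0^V(M_s-M_{s+1})\,d\gamma\ \ge\int_0^\infty\Big(V-\frac{n\delta}{\alpha}\Big)^+d\delta=\frac{\alpha V^2}{2n}.$$
Summing over $s<T$ gives $T\alpha V^2/(2n)\le VR_{T+1}$. This establishes:

**Theorem 1.** *For every map of the form (2.3), in particular (2.1) and (2.2), every initial vector and every $T\ge1$,*
$$\|w_{T+1}-w_T\|\le\frac{2n}{\alpha T}\,R_{T+1}.\tag{4.3}$$

In the ergodic situation of 2.3, lazy value iteration therefore satisfies
$$\|w_{t+1}-w_t-g\|\le \frac{2n}{\alpha t}\operatorname{osc}(f-\bar w).$$

**Example.** Let $n\ge3$, $T\ge n^2$ and $\eta=n^2/(2T)$. On $\mathbb Z/n\mathbb Z$, the chain moves from $x$ to $x+1$ with probability $\eta$, and otherwise stays. Take $\alpha=1/2$, $c=0$ and $f(x)=\cos(2\pi x/n)$. The eigenvalue $\mu=1-\eta+\eta e^{2\pi i/n}$ satisfies
$$|\mu-1|\ge 2n/T,\qquad 1-|\mu|^2\le\min(3/4,\ 2\pi^2/T).$$
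Hence $|\mu|^T\ge e^{-2\pi^2}$. Bounding the sup norm below by the quadratic mean, we get $V_T\ge e^{-2\pi^2}n/T$, while $R_{T+1}\le2$. So the order $n/T$ is attained even without control.

Some aperiodicity is necessary, as a deterministic cycle shows. The norm also matters: in the Euclidean plane, rotations by small angles rule out any uniform $O(1/T)$ bound.

## 5. - LENGTH OF THE OPTIMAL COST: ONE CONTROLLER

The bound (4.3) still allows a displacement of order $R$ each time the horizon doubles. The next result excludes this.

**Theorem 2.** *For the lazy problem (2.1) and every $T\ge1$,*
$$L_T\le 2\cdot10^5\,\frac{n^4}{\alpha}\,R_T.$$

**Proof.** Replace $\alpha$ by $\min(\alpha,1/2)$, which costs at most a factor $2$ at the end. Write $R=R_T$ and $z_s=w_{s+1}-w_s$. Replacing $c^u$ by $c^u+(m^u-I)f$, we may assume $w_0=0$. Then $\|w_s\|\le R$ for $s\le T$.

For each $x$, replace the set of pairs $(m^u_{x\cdot},c^u(x))$ by its closure, which leaves $B$ unchanged. The infimum is then attained. So there are vectors $c_t$ and stochastic matrices $m_t$, with diagonal at least $\alpha$, such that
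$$w_{t+1}=c_t+m_tw_t,\qquad w_{s+1}\le c_t+m_tw_s\quad\forall s,t.\tag{5.1}$$

*Step 1: the uncontrolled case.* Let $P$ be a stochastic matrix of order at most $n$, with diagonal at least $\alpha$. Put $\Delta_0=I$ and $\Delta_j=P^j-P^{j-1}$. Theorem 1 gives $\|P^t(I-P)\|\le4n/(\alpha t)$.

For $|\zeta|<1$, the matrix $G=\sum_j\Delta_j\zeta^j=(1-\zeta)(I-\zeta P)^{-1}$ satisfies
$$G=(1-\zeta)\sum_{j<t}\zeta^jP^j+\zeta^tP^tG,\qquad G=I-\frac{\zeta}{1-\zeta}(I-P)G.$$
Substituting the second identity in the right side of the first,
$$\|G\|\le t|1-\zeta|+1+\frac{4n}{\alpha t|1-\zeta|}\|G\|.$$
The choice $t=\lceil8n/(\alpha|1-\zeta|)\rceil$ gives $\|G\|\le22n/\alpha$. By (3.1),
$$\sum_j|\Delta_j(x,y)|\le\Lambda:=66n^2/\alpha.$$
Suppose that $P$ has a positive invariant measure $\nu$. The time reversed chain has the same diagonal, and applying the last bound to it gives
$$\nu(x)\sum_j|\Delta_j(x,y)|\le\Lambda\,\nu(y).\tag{5.2}$$

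*Step 2: the cost varies little at a state that is often occupied.* Fix a state $x_0$ and a horizon $1\le\tau\le T$. The law of the optimal trajectory after $j$ steps is $\mu_j=\delta_{x_0}m_{\tau-1}\cdots m_{\tau-j}$. Put
$$\nu=\sum_{j<\tau}\mu_j+2\mu_\tau,$$
a measure of mass $\tau+2\le3\tau$. We claim that
$$\nu(x)\sum_{s<\tau}|z_s(x)|\le30\,\Lambda\,\tau R\qquad\forall x.\tag{5.3}$$

We average the controls along the trajectory and close it by a return to $x_0$. On the support of $\nu$, define $P$ and $\bar c$ by
$$\nu(y)P(y,\cdot)=\sum_{j<\tau}\mu_j(y)\,m_{\tau-1-j}(y,\cdot)+\mu_\tau(y)(\delta_y+\delta_{x_0}),$$
$$\nu(y)\bar c(y)=\sum_{j<\tau}\mu_j(y)\,c_{\tau-1-j}(y).$$
Then $P$ is a stochastic matrix on this support, with diagonal at least $\alpha$. Also $\nu P=\nu$ and $\nu\bar c=w_\tau(x_0)$. For the rest of this step, vectors are restricted to the support of $\nu$.

Let $k_s=w_{s+1}-Pw_s$ for $s<\tau$. By (5.1),
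$$\nu(y)(k_s-\bar c)(y)\le\mu_\tau(y)\,[2w_{s+1}(y)-w_s(y)-w_s(x_0)]\le4R\mu_\tau(y).$$
Thus $\nu(k_s-\bar c)^+\le4R$. By invariance of $\nu$,
$$\sum_{s<\tau}\nu(k_s-\bar c)=\nu w_\tau-\tau w_\tau(x_0)\ge-4\tau R.$$
Since $|a|=2a^+-a$, we obtain $\sum_s\nu|k_s-\bar c|\le12\tau R$.

Let $\bar k$ and $\bar w$ be the averages of $k_s$ and $w_s$ over $s<\tau$. Then
$$\sum_s\nu|k_s-\bar k|\le24\tau R,\qquad \bar k=(I-P)\bar w+w_\tau/\tau.$$
Put $\xi_{-1}=-\bar w$, and $\xi_s=k_s-\bar k+w_\tau/\tau$ for $0\le s<\tau$. We have
$$w_0-\bar w=\xi_{-1},\qquad w_{s+1}-\bar w=P(w_s-\bar w)+\xi_s,\qquad\sum_{r=-1}^{\tau-1}\nu|\xi_r|\le30\tau R.$$
Hence $z_s=\sum_{r=-1}^s\Delta_{s-r}\xi_r$, and (5.3) follows from (5.2).

*Step 3: the speed is carried by those states.* By (5.1),
$$m_tz_{t-1}\le z_t\le m_{t-1}z_{t-1}.$$
Let $t=2^k$ with $1\le k\le\kappa$, and choose $x_0$ with $|z_t(x_0)|=V_t$. Take $\tau=t$ if $z_t(x_0)\ge0$, and $\tau=t+1$ otherwise. Iterating the corresponding inequality gives
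$$V_t\le\mu_j|z_{t-j}|,\qquad1\le j\le t/2.\tag{5.4}$$

Let $X_k$ be the set of states $x$ with $\sum_{s<\tau}|z_s(x)|\le360n\Lambda R$, and put
$$Q_k=\sum_{x\in X_k}\ \sum_{t/2\le s<t}|z_s(x)|.$$
By (5.3), the complement of $X_k$ has $\nu$-measure at most $\tau/12\le t/8$. Summing (5.4) over $j$, we obtain
$$\tfrac t2V_t\le Q_k+\tfrac t8V_{t/2},\qquad\text{that is,}\qquad b_k\le2Q_k+\tfrac12b_{k-1}.$$
Considering for each $x$ the largest $k$ with $x\in X_k$, we see that $\sum_kQ_k\le360n^2\Lambda R$. Hence $S\le2R+1440n^2\Lambda R$, and (2.4) concludes the proof. ∎

## 6. - LENGTH OF THE OPTIMAL COST: TWO CONTROLLERS

The inequalities (5.1) express the concavity of $B$ and are lost in a game. A metric argument replaces them.

**Theorem 3.** *Let $\Gamma=2n(4n)^{4n}$ and $p=\lceil\log_2(128n\Gamma/\alpha)\rceil$. For every map of the form (2.3), in particular (2.2), every initial vector and every $T\ge1$,*
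$$L_T\le\frac{27\,np\,\Gamma}{\alpha}\,R_T.$$

We first prove an explicit polyhedral case of the theorem of [19].

**Lemma.** *Let $q\ge2$, let $y_0,\dots,y_N\in\mathbb R^q$, and let $d$ be a pseudometric on $\{0,\dots,N\}$. Assume that for all $i\le j\le l$,*
$$d(i,j)=\max_{1\le\beta\le q}(y_j^\beta-y_i^\beta),\qquad d(j,l)\le d(i,l).\tag{6.1}$$
*Then $\sum_{j=1}^Nd(j-1,j)\le q(2q)^{2q}\,d(0,N)$.*

**Proof.** Let $J$ be a set of indices with first element $a$ and last element $b$. Its length is the sum of the distances between its consecutive elements. We show by induction on $r$ that this length is at most $C_r\,d(a,b)$, with $C_r=q(2q)^{2r}$, whenever some set $F$ of $q-r$ coordinates is nondecreasing along $J$. The case $r=q$ is the lemma.

For $r=0$, each distance is at most the sum of the increments of the coordinates, and these telescope.

Let $r\ge1$. We cut $J$ into blocks, starting from $j_0=b$. If $j_i>a$, let $j_{i+1}$ be the largest $j<j_i$ in $J$ for which $d(j,j_i)$ is attained by a coordinate in $F$. If there is none, let $j_{i+1}=a$. Put $\rho_i=d(j_{i+1},j_i)$.

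Every $\rho_i$, except possibly the last, is at most the increment of $\sum_{\beta\in F}y^\beta$ on its block. The last is at most $2d(a,b)$, by the triangle inequality and (6.1). Thus
$$\sum_i\rho_i\le(q+1)\,d(a,b).$$

Colour each $j\in J$ strictly between $j_{i+1}$ and $j_i$ by a coordinate $\beta$ attaining $d(j,j_i)$. By construction $\beta\notin F$. Along the class of colour $\beta$, with $j_i$ appended, the coordinate $y_j^\beta=y_{j_i}^\beta-d(j,j_i)$ is nondecreasing by (6.1). By induction, this class has length at most $C_{r-1}\rho_i$.

Consider a step of the block ending at $j$. If $j$ has a predecessor in its class, then by (6.1) this step is no longer than the step of the class ending at $j$. At most $r+1$ steps remain. The one ending at $j_i$ is at most $\rho_i$, and the others are at most $2\rho_i$. So the block has length at most $q(C_{r-1}+3)\rho_i$. The induction closes because
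$$q(q+1)(C_{r-1}+3)\le4q^2C_{r-1}=C_r.\qquad∎$$

**Proof of Theorem 3.** Write $R=R_T$. For $1\le k\le\kappa$, let $D_k=\{2^{k-1},\dots,2^k+1\}$, and let $\delta_k$ be the diameter of $\{w_t:t\in D_k\}$. Theorem 1, applied from time $2^{k-1}$, gives
$$b_k\le4n\delta_k/\alpha.\tag{6.2}$$

Let $k_0<\dots<k_N$ be the elements of $\{1,\dots,\kappa\}$ in one residue class modulo $p$. Choose any $t_0\in D_{k_0}$, and then successively $t_j\in D_{k_j}$ such that
$$\|w_{t_j}-w_{t_{j-1}}\|\ge\delta_{k_j}/2.$$
For $i<j<l$ we have $t_j\le2^{k_j+1}$ and $t_l-t_j\ge2^{k_j+p-2}$. Since $B^{t_j-t_i}$ is nonexpansive and the speed is nonincreasing,
$$\|w_{t_l}-w_{t_j}\|\le\|w_{t_l-t_j+t_i}-w_{t_i}\|\le\|w_{t_l}-w_{t_i}\|+e_j,\tag{6.3}$$
where $e_j=2^{3-p}\,b_{k_j+p-2}$ for $j<N$.

Put $e_N=0$, $E_j=e_0+\dots+e_j$, and
$$d(i,j)=\|w_{t_j}-w_{t_i}\|+|E_j-E_i|.$$
By (6.3), this pseudometric satisfies (6.1) with the $2n$ coordinates $y_j^\ell=\ell(w_{t_j})+E_j$. The lemma gives
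$$\sum_j\delta_{k_j}\le R+2\Gamma(R+E_N).$$
Adding over the residue classes, we find $\sum_k\delta_k\le3p\Gamma R+2^{4-p}\Gamma S$. By (6.2) and the choice of $p$,
$$S\le R+\frac{12np\Gamma}{\alpha}R+\frac S2.$$
The result follows from (2.4). ∎

**Example.** No polynomial bound holds for games. Let $d\ge2$, and let $p_0,\dots,p_N$, with $N=2^d-1$, be a Hamiltonian path of the cube $[0,1]^d$. Let $Y_k$ be the union of the edges $[p_{j-1},p_j]$, $j\ge k$. Define $\varphi_k$ on $Y_k$ to be $p_k$ on the first edge and the identity on the others.

The map $\varphi_k$ is nonexpansive for the sup norm. Indeed, consecutive edges have different directions, and points on disjoint edges are at distance $1$.

Take as states the $n=2d$ signed coordinates of $\mathbb R^d$, and write $\hat y=(\ell(y))_\ell$ for $y\in\mathbb R^d$. Following McShane's extension formula, put
$$(A_kw)(\ell)=\min_{y\in Y_k}\max_{\ell'}\,[\ell(\varphi_k(y))-\ell'(y)+w(\ell')],\qquad B=I+\sum_{k=1}^N\varepsilon^k(A_k-I).$$
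Then $A_k\hat y=\widehat{\varphi_k(y)}$ for $y\in Y_k$. For $\varepsilon\le1/3$, the map $B$ has the form (2.2) with $\alpha=1/2$: each player makes one choice for every $k$.

For $y$ on the $k$-th edge, the terms of index less than $k$ vanish, so
$$B\hat y=\hat y+\varepsilon^k(\hat p_k-\hat y)+O(\varepsilon^{k+1}).$$
Since $B$ is nonexpansive, the errors at most add. In $\lceil\varepsilon^{-k-1/2}\rceil$ steps, an orbit starting at $\hat p_{k-1}+o(1)$ therefore follows this edge and reaches $\hat p_k$, up to $o(1)$ as $\varepsilon\to0$.

The orbit of $\hat p_0$ thus follows the whole path, with $L_T\ge N-o(1)$ and $R_T\le1+o(1)$. For $\alpha=1/2$ and even $n\ge4$, the best constant in Theorem 3 lies between $2^{n/2}-1$ and $n^{O(n)}$.

## 7. - CONTROL OF PERTURBED MARKOV CHAINS

We turn to the problem of 2.4. Let $\sigma=(s,s')$ be a pair of stationary policies, and let $a^\sigma(\varepsilon)=m^\sigma(\varepsilon)-I$. There are finitely many pairs, so (3.3) holds for all of them with a common $K$. Integrating (3.3) against the exponential law of mean $\theta$ gives
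$$(I-\theta a^\sigma(\varepsilon))^{-1}=I+\sum_{k=0}^K\big[(I-\varepsilon^k\theta a_k^\sigma)^{-1}-I\big]+o(1),\tag{7.1}$$
uniformly in $\theta>0$. Each $(I-\tau a^\sigma_k)^{-1}$ extends continuously to $\tau\in[0,\infty]$.

The nonlinear resolvent $r^\varepsilon(\theta)=(I-\theta h^\varepsilon)^{-1}$ gives the value of a discounted problem of rate $1/\theta$. Hence, coordinate by coordinate,
$$r^\varepsilon(\theta)y=\min_s\max_{s'}\,(I-\theta a^\sigma(\varepsilon))^{-1}y.$$
We say that $\theta_\varepsilon$ lies in the *gap* $k$, where $0\le k\le K$, if $\varepsilon^k\theta_\varepsilon\to\infty$ and $\varepsilon^{k+1}\theta_\varepsilon\to0$. For $k=K$ only the first condition is required. By (7.1), the following limits hold uniformly on bounded sets.

**(a)** If $\varepsilon^k\theta_\varepsilon\to\tau\in(0,\infty)$, then $r^\varepsilon(\theta_\varepsilon)$ tends to a nonexpansive map $r_k(\tau)$.

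**(b)** If $\theta_\varepsilon$ lies in the gap $k$, then $r^\varepsilon(\theta_\varepsilon)$ tends to a map that depends only on $k$.

The map $r_k(\tau)$ is the min-max of the resolvents of the aggregated chains of level $k$. With one controller, $r_k(\tau)y$ is the leading term of the optimal cost of [17] for $\lambda=\varepsilon^k/\tau$ and $c=\lambda y$.

**Theorem 4.** *Under the assumptions of 2.4, fix a terminal cost $f$. Put $W_0(t)=B_0^tf$ and, for $k=1,\dots,K$ and $\tau>0$,*
$$W_k(0)=\lim_{t\to\infty}W_{k-1}(t),\qquad W_k(\tau)=\lim_{N\to\infty}r_k(\tau/N)^N\,W_k(0).\tag{7.2}$$
*All these limits exist. For $k\ge1$, $W_k$ is a continuous curve of finite length on $[0,\infty)$. Moreover*
$$\lim_{\varepsilon\downarrow0}\ \sup_{t\in\mathbb N}\Big\|w^\varepsilon_t-W_0(t)-\sum_{k=1}^K\big[W_k(\varepsilon^kt)-W_k(0)\big]\Big\|=0.\tag{7.3}$$

**Proof.**

*Step 1: compactness.* The orbits have diameter at most $\operatorname{osc}f$. By Theorems 1 and 3, there is a constant $C$ independent of small $\varepsilon$ such that
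$$\|h^\varepsilon(w^\varepsilon_t)\|\le C/t,\qquad\sum_t\|w^\varepsilon_{t+1}-w^\varepsilon_t\|\le C.\tag{7.4}$$
Take any sequence $\varepsilon\to0$. By the first bound and Ascoli's theorem, along a subsequence, $w^\varepsilon_{\lfloor\tau/\varepsilon^k\rfloor}$ converges locally uniformly in $\tau\in(0,\infty)$ to a continuous curve, for each $k=1,\dots,K$. We denote this curve by $W_k$, and shall prove that it satisfies (7.2).

For fixed $t$, we also have $w^\varepsilon_t\to W_0(t)$. By the second bound in (7.4), $W_0,\dots,W_K$ have finite length. Hence the limits $W_k(\infty)$ exist, and so do the limits $W_k(0):=W_k(0+)$ for $k\ge1$.

*Step 2: nothing moves in a gap.* Let $t\le t'$ be integers depending on $\varepsilon$, both in the gap $k$. Choose $\theta$ in the same gap with $\theta/t\to0$, and write $w=w^\varepsilon_t$. Since $w=r^\varepsilon(\theta)(w-\theta h^\varepsilon(w))$, we have
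$$\|r^\varepsilon(\theta)w-w\|\le C\theta/t\to0.$$
By (b), the vector $y=r^\varepsilon(t')w$ also satisfies $\|y-w\|\to0$. Now $h^\varepsilon(y)=(y-w)/t'$, so the orbit of $y$ moves by at most $\|y-w\|$ during $t'$ steps. As $B_\varepsilon$ is nonexpansive,
$$\|w^\varepsilon_{t'}-w^\varepsilon_t\|\le3\|y-w\|\to0.$$

If $\varepsilon^kt\to\infty$ slowly enough, then $t$ lies in the gap $k$ and $w^\varepsilon_t\to W_k(\infty)$. This is therefore the limit along every sequence of times in that gap. For $k<K$, letting $\varepsilon^{k+1}t\to0$ slowly enough gives the limit $W_{k+1}(0)$ in the same gap. Thus $W_k(\infty)=W_{k+1}(0)$.

*Step 3: identification.* Let $k\ge1$ and $\eta,\tau>0$. Apply (3.2) with $w=w^\varepsilon_{\lfloor\eta/\varepsilon^k\rfloor}$ and $t=\lfloor\tau/\varepsilon^k\rfloor$. By (7.4), the term $\sqrt t\,\|h^\varepsilon(w)\|$ tends to zero. Using (a), we obtain
$$\|W_k(\eta+\tau)-r_k(\tau/N)^NW_k(\eta)\|\le\frac{2C\tau}{\eta\sqrt N}.$$
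Consequently
$$\limsup_{N\to\infty}\|W_k(\tau)-r_k(\tau/N)^NW_k(0)\|\le\|W_k(\eta+\tau)-W_k(\tau)\|+\|W_k(\eta)-W_k(0)\|.$$
Letting $\eta\to0$ proves (7.2). By induction on $k$, the curves $W_k$ do not depend on the subsequence.

*Step 4: uniformity.* Take any sequence $\varepsilon\to0$ and any times $t_\varepsilon$. After extraction, one of three cases occurs:

- $t_\varepsilon$ is a constant $t$;
- $\varepsilon^kt_\varepsilon\to\tau\in(0,\infty)$ for some $1\le k\le K$;
- $t_\varepsilon$ lies in a gap $k$.

By Steps 1 and 2, $w^\varepsilon_{t_\varepsilon}$ tends respectively to $W_0(t)$, $W_k(\tau)$ or $W_k(\infty)$. The approximation in (7.3) has the same limit, because its terms telescope by $W_j(\infty)=W_{j+1}(0)$. This proves (7.3). ∎

For the recursion (2.5) with $\lambda(\varepsilon)>0$, letting $t\to\infty$ in (7.3) shows that $W_K(\infty)$ is the leading term of the discounted cost of [17]. Theorem 4 describes the whole path by which this term is reached.

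**Example.** The curves $W_k$ cannot be obtained by minimizing over the hierarchies of stationary policies. Take three states and $f=(1,0,1)$. In state 1 the controller either waits, or moves to state 2 with probability $\varepsilon$. State 2 leads with probability $\varepsilon$ to the absorbing state 3.

On the scale $1/\varepsilon$, the cost from state 2 is $1-e^{-\tau}$. The cost $y$ from state 1 solves $\dot y=\min(0,\,1-e^{-\tau}-y)$ with $y(0)=1$. Thus $y=1-\tau e^{-\tau}$ for $\tau\le1$, and $y=1-1/e$ afterwards. Under either stationary policy, the cost from state 1 tends to $1$.

**Remark.** Theorems 1, 2 and 3 apply to continuous time models with bounded jump rates, since their Euler schemes are lazy, with $\alpha\to1$ as the step tends to zero. The constants do not depend on the bound on the rates. In particular $t\|\dot w(t)\|$ is at most $2n$ times the diameter of $w([0,t])$.

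We do not claim that the exponent 4 in Theorem 2 is optimal: the example of part 4 gives only a linear lower bound. Theorem 4 gives the leading term, without a rate in $\varepsilon$.
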